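# A SHORT PROOF OF PÖTSCHER'S THEOREM ON MODEL SELECTION UNDER NONSTATIONARITY

Claude

*Autonomous unpublished manuscript*

A short proof is given of Pötscher's (1989) strong consistency theorem for information criteria in stochastic linear regression. The assumptions are the original ones: finitely many candidate models including a true one, predictable regressors, martingale difference errors with bounded conditional moments of some order above two, and growth conditions on penalty, design and approximation error. All parts of the theorem follow from one lower bound for the residual sum of squares, whose only probabilistic ingredient is a convergence theorem for scalar martingales. The application to nonexplosive autoregressions of bounded order, with error variances that do not vanish on average, is also proved in full.

*AMS subject classifications.* Primary 62M10, 62J05; secondary 60G42, 62F12.

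*Key words and phrases.* Information criteria, stochastic regressors, strong consistency, residual sum of squares, autoregression, unit roots.

**1. Introduction.** Hannan and Quinn (1979) determined how heavily an information criterion must penalize the order of a stationary autoregression if the estimated order is to be strongly consistent. Paulsen (1984) and Tsay (1984) admitted unit roots and obtained weak consistency. For stochastic regressors, Wang and An (1984) gave conditions under which BIC eventually omits no relevant variable. Theorem 2.3 of Pötscher (1989) treats both omitted and redundant variables, for general penalties, and requires neither stationarity, nor nested models, nor a design of full rank. Its first application there, Theorem 3.1, concerns autoregressions without explosive roots. The autoregressive results were later carried further by Wei (1992), who reached the penalty of BIC in the nonexplosive case, and by Nielsen (2006), who allowed arbitrary roots under stronger assumptions on the errors.

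Pötscher's proof rests on two results about random projections, Theorems 3 and 4 of Lai and Wei (1982b). The first bounds the projection of the errors on the regressors. The second bounds the inner product of the errors with the part of the regression function that a false model fails to explain. This cross term is not a martingale transform as it stands, because all its weights change whenever an observation is added. For the first quantity there are also the recursive argument of Lai and Wei (1982a) and, for sub-Gaussian errors and a regularized design, the mixture argument of Abbasi-Yadkori, Pál and Szepesvári (2011).

The proof below uses neither projection theorem and never estimates the cross term. The parallelogram law reduces the problem to showing that, after the regression function has been halved, least squares cannot fit the data much better than the regression function itself does. That in turn holds because an extra observation cannot lower a residual sum of squares, whatever its value. This second step is a variant of the argument of Lai and Wei (1982a); Section 4 gives the attributions in detail. Section 2 states the resulting inequality and the theorem, Section 3 deals with autoregressions, and the proofs are collected in the Appendix.

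**2. Selection of regressors in linear models.** Let $(\mathscr F_t)_{t\ge0}$ be a filtration on a probability space. A sequence is *predictable* if its $t$th term is $\mathscr F_{t-1}$-measurable. We observe a real process $(y_t)_{t\ge1}$ and predictable real regressors $(z_{tk})_{t\ge 1}$, $k\in\mathscr K$. A model is a finite, possibly empty, set $M\subseteq\mathscr K$, to which a real number $\operatorname{size}(M)$ is attached. As in Pötscher (1989), variables under a conditional expectation are taken to be integrable, whereas $y_t$ and $z_{tk}$ need not be.

DEFINITION 2.1. The model $M$ is *true* if, for some real constants $\beta_k$ and all $t\geq 1$,
$$y_t=f_t+u_t\quad\text{a.s.},\qquad f_t=\sum_{k\in M}\beta_kz_{tk},$$
where $u_t$ is $\mathscr F_t$-measurable and $E(u_t|\mathscr F_{t-1})=0$. Otherwise it is *false*.

*Throughout this section $\mathscr M$ is a finite set of models containing a true one.* A true model in $\mathscr M$ is *minimal* if no true model in $\mathscr M$ has smaller size. All true models give a.s. the same $f_t$ and $u_t$, since a predictable variable with conditional mean zero vanishes a.s.

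For sample size $T$, let $y,f,u\in\mathbb R^T$ be the vectors of the first $T$ terms. Let $Z_M=(z_{tk})_{t\le T,\,k\in M}$, a zero column if $M$ is empty, and let $P_M$ be the orthogonal projection on its column space. Put
$$R_T(M)=\|y-P_My\|^2,\qquad D_T(M)=\|f-P_Mf\|^2,$$
$$U_T=\|u\|^2,\qquad L_T(M)=1+\log^+\operatorname{tr}(Z_M'Z_M).$$
Given nonnegative random variables $C(T)$, let $\hat M(T,1)$ and $\hat M(T,2)$ be any minimizers over $\mathscr M$ of
$$\log\big(R_T(M)/T\big)+\operatorname{size}(M)C(T)/T\tag{2.1}$$
and
$$R_T(M)/T+\operatorname{size}(M)C(T)/T,\tag{2.2}$$
respectively. We use $\log0=-\infty$, $\log\infty=\infty$ and $a/0=\infty$ for $a>0$. Limits refer to $T\to\infty$, and "eventually" means for all $T\ge T(\omega)$, for almost every $\omega$. The moment assumption is
$$\sup_{t\ge1}E(|u_t|^\alpha|\mathscr F_{t-1})<\infty\quad\text{a.s. for some }\alpha>2.\tag{2.3}$$

The following inequality serves for true and false models alike.

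LEMMA 2.1. *Assume* (2.3). *For every model $M$ and almost every $\omega$ there is a finite $K=K(M,\omega)$ such that*
$$R_T(M)\ \ge\ U_T+\tfrac12D_T(M)-KL_T(M)\qquad\text{for all }T\ge1.\tag{2.4}$$

Consider two conditions on a model $M$:

(1) $L_T(M)/D_T(M)\to0$ a.s.

(2) $L_T(M)/C(T)\to0$ a.s.

Because of the summand 1 in $L_T(M)$, they include $D_T(M)\to\infty$ and $C(T)\to\infty$, respectively. They are thus exactly Pötscher's conditions (1) and (2), and the next statement is his Theorem 2.3.

THEOREM 2.2. *Let $\mathscr M$ be finite and contain a true model, and assume* (2.3).

(a) *Suppose that* (1) *holds for every false $M\in\mathscr M$.*

(a.1) *If $C(T)/[T\log(1+D_T(M)/U_T)]\to0$ a.s. for every false $M\in\mathscr M$, then $\hat M(T,1)$ is eventually true.*

(a.2) *If $C(T)/D_T(M)\to0$ a.s. for every false $M\in\mathscr M$, then $\hat M(T,2)$ is eventually true.*

(b) *Suppose that* (2) *holds for every true $M\in\mathscr M$.*

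(b.1) *If $\liminf U_T/T>0$ a.s. and $L_T(M)/T\to0$ a.s. for every true $M\in\mathscr M$, then eventually $\hat M(T,1)$ is either a minimal true model or false.*

(b.2) *Eventually $\hat M(T,2)$ is either a minimal true model or false.*

When the hypotheses of both parts hold for a criterion, that criterion eventually selects only minimal true models.

REMARK 1. The proof of Lemma 2.1 uses nothing about $(f_t)$ except predictability. The choice $f_t=0$ gives $u'P_Mu=O(L_T(M))$ a.s., so the first of the two projection bounds used by Pötscher is a by-product. The second,
$$f'(I-P_M)u=O\big(\{D_T(M)[L_T(M)+\log^+D_T(M)]\}^{1/2}\big)\quad\text{a.s.},$$
is neither needed nor reproved here.

**3. Nonexplosive autoregressive models.** Now let
$$y_t=\beta_1y_{t-1}+\cdots+\beta_{p_0}y_{t-p_0}+u_t,\qquad t\ge1,\tag{3.1}$$
where the starting values are $\mathscr F_0$-measurable, $(u_t)$ is a martingale difference sequence for $(\mathscr F_t)$, and $\beta_{p_0}\ne0$ if $p_0\ge1$. A fixed bound $\bar p\ge p_0$ is known. For $0\le p\le\bar p$, regress $y_t$ on its first $p$ lags over the period $\bar p<t\le T$, and let $\hat\sigma_T^2(p)$ be the residual sum of squares divided by $T-\bar p$. Let $\hat p_T(1)$ minimize $\log\hat\sigma_T^2(p)+pC(T)/T$, and let $\hat p_T(2)$ minimize $\hat\sigma_T^2(p)+pC(T)/T$. The following is Theorem 3.1 of Pötscher (1989).

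THEOREM 3.1. *Suppose that $1-\beta_1z-\cdots-\beta_{p_0}z^{p_0}$ has no zero with $|z|<1$, that* (2.3) *holds, and that*
$$\liminf T^{-1}\sum_{t=1}^TE(u_t^2|\mathscr F_{t-1})>0\quad\text{a.s.}\tag{3.2}$$
*Let $i\in\{1,2\}$. If $C(T)/T\to0$ a.s., then $\hat p_T(i)\ge p_0$ eventually. If $C(T)/\log T\to\infty$ a.s., then $\hat p_T(i)\le p_0$ eventually.*

REMARK 1. The original proof quotes bounds from Lai and Wei (1985) for the extreme eigenvalues of the design. Here a filtering argument takes their place, so that Theorem 3.1 needs no more probability theory than Theorem 2.2. Pötscher's Theorems 3.2–3.4, on explosive roots and on iterated logarithm penalties in the stable case, use further properties of autoregressions and are not treated in this note.

**4. Complementary remarks.** Several ingredients of the proof are old. Lai and Wei (1982a, Lemmas 1 and 2) follow a least squares quadratic form one observation at a time, absorb a martingale term into a sum of squares, and sum the leverages by means of determinants. Steps 2 and 3 in the proof of Lemma 2.1 follow this plan, and Step 3 is their determinant argument. The increments in Step 2 are the squared recursive residuals of Brown, Durbin and Evans (1975), which also underlie Wei's (1992) analysis of model selection. Spending part of a quadratic term to control a linear one is familiar from online regression; see Rakhlin and Sridharan (2014) and, for the link with $u'P_Mu$, Chen, Qian, Rakhlin and Zhivotovskiy (2026). The filtering argument for Theorem 3.1 is known in system identification as transfer of excitation; compare Lai and Wei (1986) and Mareels and Gevers (1988). Lemma A.1 is a standard form of the martingale strong law.

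The simplification lies in three places. First, halving the regression function removes the cross term, so that false models cost only one application of the parallelogram law more than true ones. Second, Step 2 uses only the sign of an increment and not its formula. It therefore needs no recursion for estimators or inverse matrices, no regularization and no stopping times, and it applies unchanged to singular designs. Third, both criteria are compared with the same benchmark $U_T$, and (2.1) is exponentiated rather than expanded. The four assertions of the theorem can then be read off from (2.4).

## APPENDIX

The only martingale facts needed are the two scalar estimates of Lemma A.1, which is proved at the end. Constants, including those in $O(\cdot)$, may depend on $\omega$. We write $\sigma_t^2=E(u_t^2|\mathscr F_{t-1})$ and note that $\sup_t\sigma_t^2<\infty$ a.s. under (2.3).

PROOF OF LEMMA 2.1. Drop $M$ from the notation. Let $Z_t$ and $P_t$ be the design matrix and the projection at sample size $t$, and let $z_s'$ be the $s$th row of the design.

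*Step 1: halving.* Put $S_0=0$ and
$$S_t=\min_\theta\sum_{s=1}^t\big(u_s+\tfrac12f_s-z_s'\theta\big)^2 .$$
The parallelogram law for the vectors $(I-P_T)(u+\frac12f)$ and $\frac12(I-P_T)f$ reads
$$R_T+\|(I-P_T)u\|^2=2S_T+\tfrac12D_T .$$
Since $\|(I-P_T)u\|^2\le U_T$, it follows that
$$R_T\ge U_T+\tfrac12D_T+2(S_T-U_T).\tag{A.1}$$
It remains to bound $S_T-U_T$ from below by a constant multiple of $-L_T$.

*Step 2: adding an observation.* In $\mathbb R^t$ let $e=(0,\dots,0,1)'$ and
$$v=\big(u_1+\tfrac12f_1,\ \dots,\ u_{t-1}+\tfrac12f_{t-1},\ \tfrac12f_t\big)' .$$
For real $x$ define
$$\phi_t(x)=\|(I-P_t)(v+xe)\|^2-S_{t-1}=(1-h_t)x^2+2b_tx+c_t ,$$
so that $\phi_t(u_t)=S_t-S_{t-1}$. The coefficients $h_t=e'P_te\in[0,1]$ and $b_t=e'(I-P_t)v$ are predictable, because $v$ and $P_t$ are $\mathscr F_{t-1}$-measurable.

For every $x$, the squared norm in $\phi_t(x)$ is the minimum over $\theta$ of the sum defining $S_{t-1}$ plus one more square. Hence $\phi_t(x)\ge0$ for all $x$. Taking $x=-b_t$ gives $c_t\ge(1+h_t)b_t^2\ge b_t^2$. Taking $x=u_t$ and summing over $t$, we obtain
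$$S_T-U_T\ \ge\ \sum_{t=1}^T(b_t^2+2b_tu_t)-\sum_{t=1}^Th_tu_t^2 .\tag{A.2}$$
By Lemma A.1(a) with $\varepsilon=\frac12$, the first sum is a.s. bounded below. By Lemma A.1(b), the second is a.s. $O(1+\sum_{t\le T}h_t)$. As $L_T\ge1$, it suffices to show that $\sum_{t\le T}h_t=O(L_T)$.

*Step 3: summing the leverages.* This step is deterministic, so fix $\omega$. The rank of $Z_t$ is nondecreasing and bounded, hence equal to some $r$ for all $t\ge t_0$. If $r=0$, every $h_t$ is zero. Otherwise choose $r$ independent columns of $Z_{t_0}$. The same columns form a basis of the column space of $Z_t$ for each $t\ge t_0$. Let $V_t$ be their Gram matrix and $w_t'$ their $t$th row. For $t>t_0$ we have $h_t=w_t'V_t^{-1}w_t$, and so
$$\det V_{t-1}=\det(V_t-w_tw_t')=(1-h_t)\det V_t .$$
Using $h\le-\log(1-h)$ and $\det V_T\le[\operatorname{tr}(Z_T'Z_T)]^r$, we get for $T\ge t_0$
$$\sum_{t=1}^Th_t\le t_0+\log\det V_T-\log\det V_{t_0}\le rL_T+O(1).\qquad\square$$

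PROOF OF THEOREM 2.2. Fix $\omega$ outside the null sets arising from Definition 2.1, Lemma 2.1 and the hypotheses. Since $\mathscr M$ is finite, it is enough to show that each model $M$ which is to be excluded is selected only finitely often.

Let $M_0$ be a minimal true model, so that $R_T(M_0)=\|(I-P_{M_0})u\|^2\le U_T$. Put $d=\operatorname{size}(M)-\operatorname{size}(M_0)$, and write $R,D,L,U,C$ for $R_T(M),D_T(M),L_T(M),U_T,C(T)$. If $M$ minimizes (2.1), comparison with $M_0$ and exponentiation give $R\le Ue^{-dC/T}$; this is valid also when a residual sum vanishes. If $M$ minimizes (2.2), then $R\le U-dC$. Lemma 2.1 therefore yields
$$\hat M(T,1)=M\quad\Longrightarrow\quad\tfrac12D-KL\le U(e^{-dC/T}-1),\tag{A.3}$$
$$\hat M(T,2)=M\quad\Longrightarrow\quad\tfrac12D-KL\le-dC.\tag{A.4}$$

(a) Let $M$ be false. By (1), $\frac12D-KL\ge\frac13D>0$ for large $T$. The inequality in (A.3) then forces $U>0$ and, by concavity of the logarithm,
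$$|d|\,C/T\ge\log\big(1+D/(3U)\big)\ge\tfrac13\log(1+D/U).$$
Under the hypothesis of (a.1) this fails for all large $T$. The inequality in (A.4) forces $|d|C\ge\frac13D$, which fails for all large $T$ under the hypothesis of (a.2).

(b) Let $M$ be true but not minimal, so that $D=0$ and $d>0$. Since $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$, the inequality in (A.3) forces
$$KL\ge\frac{U}{2T}\min(T,dC).$$
In case (b.1) this fails for all large $T$, because $L/T\to0$, $L/C\to0$ and $\liminf U/T>0$. The inequality in (A.4) forces $KL\ge dC$, which fails for all large $T$ by (2). This proves (b.2). $\square$

PROOF OF THEOREM 3.1. After a shift of time by $\bar p$ we are in the setting of Section 2, with sample size $T-\bar p$, penalty $(T-\bar p)C(T)/T$, and size $p$ for the model with $p$ lags. The factor $(T-\bar p)/T$ affects none of the conditions. Write $U_T$, $D_T(p)$ and $L_T(p)$ for the quantities computed over $\bar p<t\le T$. All statements below hold a.s.

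Lemma A.1(b) with $h_t=1$, together with (2.3) and (3.2), gives
$$0<\liminf T^{-1}\sum_{t=1}^Tu_t^2\le\limsup T^{-1}\sum_{t=1}^Tu_t^2<\infty,\tag{A.5}$$
and the same holds for $U_T/T$. If $p_0\ge1$, the companion matrix of (3.1) has no eigenvalue of modulus above one, so its powers grow at most polynomially. Since $u_t=O(t^{1/2})$ by (A.5), $y_t$ also grows at most polynomially, and this is immediate if $p_0=0$. Thus
$$L_T(p)=O(\log T),\qquad0\le p\le\bar p.\tag{A.6}$$

Now let $p<p_0$. Then $D_T(p)=\sum_{\bar p<t\le T}x_t^2$ with $x_t=\sum_{j=1}^{p_0}\gamma_jy_{t-j}$. The vector $\gamma$ depends on $T$ and $\omega$ but not on $t$, and we may take $\gamma_{p_0}=\beta_{p_0}$ because lag $p_0$ is not among the regressors. For $\bar p+p_0<t\le T$, equation (3.1) gives
$$x_t-\sum_{i=1}^{p_0}\beta_ix_{t-i}=\sum_{j=1}^{p_0}\gamma_ju_{t-j}.$$
Taking Euclidean norms over these $t$ and using the triangle inequality, we find
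$$\Big(1+\sum_{i=1}^{p_0}|\beta_i|\Big)^2D_T(p)\ge\gamma'G_T\gamma\ge\beta_{p_0}^2\lambda_{\min}(G_T),$$
where $G_T$ is the $p_0\times p_0$ matrix with entries $\sum_{\bar p+p_0<t\le T}u_{t-i}u_{t-j}$. By (A.5), the diagonal entries of $G_T/T$ are eventually bounded away from zero. An off-diagonal entry of $G_T$ is a sum of consecutive terms $u_{s-k}u_s$ with fixed $k\ge1$, starting at a fixed index. It is $o(T)$ by (A.5) and Lemma A.1(a), applied with $b_s=u_{s-k}$ from that index on and $b_s=0$ before. Hence $\liminf\lambda_{\min}(G_T)/T>0$, and
$$\liminf D_T(p)/T>0,\qquad p<p_0.\tag{A.7}$$

The orders $p<p_0$ are therefore false, while the orders $p\ge p_0$ are true. By (A.5)–(A.7), every false order satisfies (1) and $\liminf D_T(p)/U_T>0$. So Theorem 2.2(a) applies to both criteria if $C(T)/T\to0$. By (A.5) and (A.6), Theorem 2.2(b) applies to both criteria if $C(T)/\log T\to\infty$. $\square$

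LEMMA A.1. *Assume* (2.3), *and let $(b_t)$ and $(h_t)$ be predictable with $0\le h_t\le1$. Almost surely, for every $\varepsilon>0$ there is a finite $K$ such that for all $T$*

(a) $\big|\sum_{t\le T}b_tu_t\big|\le\varepsilon\sum_{t\le T}b_t^2+K$,

(b) $\big|\sum_{t\le T}h_t(u_t^2-\sigma_t^2)\big|\le\varepsilon\sum_{t\le T}h_t+K$.

PROOF. We use the convergence theorem of Chow (1965) [see Hall and Heyde (1980), Theorem 2.17]: if $(X_t)$ is a real martingale difference sequence and $1\le q\le2$, then $\sum X_t$ converges a.s. on the event $\{\sum E(|X_t|^q|\mathscr F_{t-1})<\infty\}$.

Let $1<q\le2$, let $(\xi_t)$ be martingale differences with $\sup_tE(|\xi_t|^q|\mathscr F_{t-1})<\infty$ a.s., and let $(a_t)$ be predictable. Put $A_t=1+\sum_{s\le t}|a_s|^q$. Then $a_t/A_t$ is predictable and bounded by 1 in absolute value, and
$$\sum_{t\geq 1}|a_t/A_t|^q\le\int_1^\infty x^{-q}\,dx<\infty .$$
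By Chow's theorem, $\sum a_t\xi_t/A_t$ converges a.s. Where $A_T\to\infty$, Kronecker's lemma gives $\sum_{t\le T}a_t\xi_t=o(A_T)$. Where $A_T$ stays bounded, summation by parts shows that these sums stay bounded. In both cases $|\sum_{t\le T}a_t\xi_t|-\varepsilon A_T$ is bounded above for every $\varepsilon>0$.

For (a), take $q=2$, $a_t=b_t$ and $\xi_t=u_t$. For (b), take $q=\min(\alpha/2,2)$, $a_t=h_t$ and $\xi_t=u_t^2-\sigma_t^2$. Here $E(|\xi_t|^q|\mathscr F_{t-1})\le2^qE(|u_t|^{2q}|\mathscr F_{t-1})$ is a.s. bounded in $t$ by (2.3), and $h_t^q\le h_t$. $\square$
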